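# The Lyapunov spectrum of particle approximations of non-negative integral kernels: bias, collapse and resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward–backward particle method for the principal eigen-function of a non-negative kernel $Q$ replaces the iterates of $Q$ by products of random operators built from $N$ particles. We ask what these products retain of the rest of the spectrum. Without reversibility or smoothness, they approximate the moduli of the subdominant eigen-values, with an explicit bias of order $1/N$, and the corresponding eigen-spaces, over horizons exponential in $N$. Over an infinite horizon their Lyapunov exponents may instead collapse to $-\infty$ for every $N$. We give conditions for convergence and for collapse, which are complementary for totally positive kernels. Finally, for a class containing truncated Gaussian autoregressions, the first $k$ eigen-values are recovered in geometric mean up to a bounded factor if and only if $k=O(N^{2/3})$.

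*Keywords:* interacting particle methods, Lyapunov exponents, eigen-functions, total positivity, diffusion Monte Carlo

## 1 Introduction

Let $Q(x,dy)=G(x)M(x,dy)$, where $G$ is a positive function and $M$ a Markov kernel. The principal eigen-value and the eigen-measure $\eta_\star$ of $Q$ can be approximated by $N$ interacting particles (Del Moral and Miclo, 2003; Del Moral and Doucet, 2004). Whiteley and Kantas (2017) reached the eigen-function $h_\star$ by attaching to these particles random operators $Q_n^N$, closely related to the backward kernels of Del Moral, Doucet and Singh (2010). They proved that products of these operators are unbiased for the iterates of $Q$ and, once normalized, approach rank one along every path.

This accounts for one direction of growth. A product of random $N\times N$ matrices has $N$ Lyapunov exponents, and our question is what the other $N-1$ are. One may guess the log-moduli of the other eigen-values of $Q$, but there are two reasons for doubt. Subdominant modes are exponentially small differences of positive quantities. Moreover $Q_n^N$ is not a uniformly small perturbation of $Q$, since over an infinite horizon every atypical configuration of the particles eventually occurs.

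The closest work on subdominant modes is that of Caffarel, Del Moral and Gerber (2026). They bound the error of particle estimates of excited states for reversible $M$. Their method avoids evaluating a transition density, at the price of a Galerkin error. Greene et al. (2022) study subspace iteration with random sparsification and note that their analysis is not a complete convergence theory. Stability of Lyapunov exponents under small absolutely continuous noise is due to Ledrappier and Young (1991) and, in Hilbert space, to Froyland, González-Tokman and Quas (2019). Instability by other mechanisms appears in Kifer (1982) and González-Tokman and Quas (2021). Formal weak-disorder expansions were given by Derrida, Mecheri and Pichard (1987).

Our contributions are the following.

- We obtain error bounds for the dominant $k$-dimensional eigen-space and the corresponding eigen-value moduli, for any $k$ at which the spectrum has a gap. There is no reversibility assumption and no Galerkin error, and the bias of order $1/N$ is explicit (Theorem 1).
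- We show that the Lyapunov exponents converge or collapse according to how well $Q$ can be approximated locally by kernels of low rank. For totally positive kernels the criterion is exact (Theorem 2 and Corollary 1).
- For Gaussian-type kernels we determine the order of the error simultaneously for all $1\le k\le N$, and find a threshold at $k\asymp N^{2/3}$ (Theorem 3).

### 1.1 Organization of the paper

Section 2 describes the eigen-problem. Section 3 gives the algorithm and the results, Section 4 contains examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The eigen-problem

### 2.1 Notation and assumptions

We write $\nu^k$ for a product measure and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, so that $\|\wedge^kA\|=s_1(A)\cdots s_k(A)$. Except in Theorem 3 and its proof, $k$ is fixed. The positive constants $c,C$ may depend on the kernel, on $k$ and on test functions, but not on $n$, $N$ or the initial law.

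Our standing assumption is that of Whiteley and Kantas.

**(H)** $Q(x,dy)=q(x,y)\nu(dy)$, where $\nu$ is a probability measure on $\mathsf X$, $q$ is jointly measurable, and $0<\epsilon^-\le q\le\epsilon^+<\infty$.

Put $\kappa=\epsilon^+/\epsilon^-$. The operator $Q$ is compact on $L^2(\nu)$. List its non-zero eigen-values $\lambda_1,\lambda_2,\dots$ by decreasing modulus, with algebraic multiplicity, and pad the list with zeros if it is finite. Set
$$\Gamma_k=\sum_{j\le k}\log|\lambda_j|.$$

Call $k$ a *gap* if $|\lambda_k|>|\lambda_{k+1}|$. The spectral projection for $\lambda_1,\dots,\lambda_k$ then has kernel $r(x)\cdot\ell(y)$. Here $r,\ell:\mathsf X\to\mathbb R^k$ are bounded, $\nu(\ell r^T)=\mathrm{Id}$, and $Q(r)=\Lambda r$ for an invertible matrix $\Lambda$. With $K(x)=r(x)\cdot\ell(x)$ and $w_\star=d\nu/d\eta_\star$, define
$$b_k=\binom k2+\frac12\operatorname{Var}_{\eta_\star}(w_\star K).$$

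### 2.2 Distance from low rank

A kernel has rank at most $k$ if it has the form $g(x,y)=\sum_{j\le k}u_j(x)v_j(y)$ with measurable factors. Define
$$\omega_k(t)=\sup_{\operatorname{rank}g\le k}\nu^2(|q-g|\le t),\qquad a_k=\sup\{a\ge0:\ \omega_k(e^{-s})=O(s^{-a})\text{ as }s\to\infty\}.$$
The exponents $a_k$ are non-increasing in $k$, and $a_0=\infty$. They can be estimated from the minors $D_k(x,y)=\det[q(x_i,y_j)]_{i,j\le k}$.

**Lemma 1.** *For $0<t\le1$,*
$$\omega_{k-1}(t)^{k^2}\le\nu^{2k}(|D_k|\le Ct),\qquad \nu^{2k}(|D_k|\le t^k)\le k\,\omega_{k-1}(t).$$

Thus $a_{k-1}>0$ exactly when $\log|D_k|$ has a finite absolute moment of some positive order. Also $a_k>1$ whenever $\log|D_{k+1}|$ has such a moment of order greater than $(k+1)^2$.

We call $q$ *totally positive of order $k$* if $\mathsf X\subset\mathbb R$ and $D_j\ge0$ on pairs of increasing tuples for all $j\le k$.

## 3 Particle approximations for the spectrum

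### 3.1 The particle algorithm

Let $\zeta_0=(\zeta_0^i)_{i\le N}$ have any law and put $\eta_n^N=N^{-1}\sum_i\delta_{\zeta_n^i}$. Given the past $\mathcal F_{n-1}$, the particles $\zeta_n^i$ are independent with law $\eta_{n-1}^NQ/\eta_{n-1}^N(G)$. This law is $\nu(dy)/w_n(y)$, where
$$w_n(y)=\frac{\eta_{n-1}^N(G)}{\eta_{n-1}^N(q(\cdot,y))}\in[\kappa^{-1},\kappa].$$
With $\alpha_n(dy)=w_n(y)\eta_n^N(dy)$, the random operators and their matrices are
$$Q_n^N(x,dy)=q(x,y)\alpha_n(dy),\qquad A_n(i,j)=N^{-1}q(\zeta_{n-1}^i,\zeta_n^j)w_n(\zeta_n^j).$$
We write $Q_{p,n}^N=Q_{p+1}^N\cdots Q_n^N$ and $A_{p,n}=A_{p+1}\cdots A_n$.

> **Algorithm 1.** Choose bounded $\psi,\varphi:\mathsf X\to\mathbb R^k$ and simulate the particles up to time $n+1$.
>
> *Forward recursion.* Let $V_1$ be the $k\times N$ matrix with columns $N^{-1}(w_1\psi)(\zeta_1^i)$. Set $V_p=V_{p-1}A_p$ and $v_p=\det(V_pV_p^T)^{1/2}$. Return $\widehat\Gamma_{k,n}=n^{-1}\log(v_{n+1}/v_1)$.
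>
> *Backward recursion.* Apply $Q_n^N,\dots,Q_1^N$ in turn to $\varphi$. Return the span of the $k$ coordinates of $Q_{0,n}^N(\varphi)$.

In practice one re-orthonormalizes at each step, as in Benettin et al. (1980). A step costs $O(kN^2)$.

### 3.2 Lack of bias and error estimates

Unbiasedness extends from the entries of the product to its minors, up to the factor $\theta=\prod_{j<k}(1-j/N)$.

**Proposition 1.** *For $n\ge1$ and $N\ge k$,*
$$\mathbb E\det\alpha_1\big(\psi\,Q_{1,n}^N(\varphi)^T\big)=\theta^n\det\nu\big(\psi\,Q^{(n-1)}(\varphi)^T\big).$$

For $n=1$ this is a classical identity for sample determinants (van der Vaart, 1965).

**Theorem 1.** *Let $k$ be a gap, and let $\nu(\psi r^T)$ and $\nu(\ell\varphi^T)$ be invertible. There is $\rho<1$ with the following property. For $N\ge C$ and $1\le n\le e^{cN}$, there are an event $\Omega$ of probability at least $1-e^{-cN}$ and a random $k\times k$ matrix $S$ such that*
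$$\mathbb E\Big[\Big|\widehat\Gamma_{k,n}-\Gamma_k+\frac{b_k}N\Big|;\Omega\Big]\le C\Big(\frac1n+\frac1{\sqrt{nN}}+\frac1{N^{3/2}}\Big),\tag{1}$$
$$\sup_x\mathbb E\big[|S\,Q_{0,n}^N(\varphi)(x)-r(x)|^2;\Omega\big]^{1/2}\le C\big(N^{-1/2}+\rho^n\big).\tag{2}$$

For $k=1$, (2) has the form of the eigen-function bound of Whiteley and Kantas. Also $b_1=\frac12\operatorname{Var}_{\eta_\star}(h_\star)$, with $\eta_\star(h_\star)=1$, agrees with the log-normal limit of Bérard, Del Moral and Doucet (2014).

### 3.3 The Lyapunov exponents

The chain $(\zeta_n)$ has a transition density with respect to $\nu^N$ bounded above and below. It is therefore ergodic, and its invariant law is equivalent to the law of $\zeta_1$. By Kingman's theorem the limits
$$\gamma_k^N=\lim_{n\to\infty}\frac1n\log s_k(A_{1,n})\in[-\infty,\infty),\qquad k\le N,$$
exist almost surely and are constants which do not depend on the initial law. For the stationary chain,
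$$\Gamma_k^N:=\sum_{j\le k}\gamma_j^N=\lim_n\frac1n\mathbb E\log\|\wedge^kA_{0,n}\|=\inf_n\frac1n\mathbb E\log\|\wedge^kA_{0,n}\|.\tag{3}$$

**Theorem 2.**

1. *If $a_{k-1}=0$, then $\gamma_k^N=-\infty$ for every $N\ge k$.*
2. *Suppose that either (i) $a_k>1$, or (ii) $a_{k-1}>0$ and $q$ is totally positive of order $k$. Then $\gamma_k^N\to\log|\lambda_k|$ as $N\to\infty$. The error is $O(1/N)$ if $\lambda_k\ne0$ and the eigen-values of modulus $|\lambda_k|$ are semisimple. If $k$ is a gap, then*
$$\Gamma_k^N=\Gamma_k-\frac{b_k}N+O(N^{-3/2}).$$

Together with Lemma 1, this gives a dichotomy.

**Corollary 1.** *Let $q$ be totally positive of order $k$, with $\lambda_k\ne0$. If $\int|\log|D_k||^a\,d\nu^{2k}<\infty$ for some $a>0$, then $\gamma_k^N\to\log|\lambda_k|$. Otherwise $\gamma_k^N=-\infty$ for every $N\ge k$.*

### 3.4 The number of eigen-values resolved

We now let $k$ grow with $N$. Take $\mathsf X=[0,1]$, let $\nu$ be Lebesgue measure, and suppose that
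$$q(x,y)=u(x)v(y)\sum_{m\ge0}\mathsf c_m(xy)^m,\qquad 0<(m+1)\mathsf c_{m+1}\le\varrho\,\mathsf c_m.\tag{4}$$
Here $\varrho$ is a constant, and $u,v$ are measurable and bounded above and away from zero.

**Theorem 3.** *Under (4) there are constants $c,C$, depending only on $q$, such that for all $1\le k\le N$,*
$$c\,\frac{k^3}{N^2}-C\ \le\ \frac1k\sum_{j\le k}\big(\log|\lambda_j|-\gamma_j^N\big)\ \le\ C\,\frac{k^3}{N^2}+C.$$
*In particular, this mean error stays bounded if and only if $k=O(N^{2/3})$.*

The loss comes from the ends of the interval, where the $k$th mode oscillates faster than the particles are spaced. Discrete orthogonal polynomials exhibit the same saturation (Rakhmanov, 1996).

## 4 Examples

**Example 1 (finite state spaces).** If $\nu$ has an atom, or if $q$ is constant on a rectangle of positive measure, then $a_1=0$. Every exponent after the first is $-\infty$. Theorem 1 still applies, so the limits in $n$ and $N$ do not commute when $\lambda_2\ne0$.

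**Example 2 (smooth kernels on both sides of the criterion).** On $(0,1]$ with Lebesgue measure, let $q(x,y)=e^{g(x)g(y)}$ with $g$ strictly increasing and $0<g\le1$. By (13) below, $q$ is totally positive and $D_k$ is comparable to the product of the Vandermonde determinants of $(g(x_i))$ and $(g(y_j))$. Every $A_n$, $n\ge2$, is almost surely invertible.

- If $g(x)=\exp(-x^{-b})$ with $b>0$, then $\log|D_k|$ has moments of order less than $1/b$, and every exponent converges.
- If $g(x)=\exp(-e^{1/x})$, comparison with the constant kernel gives $\omega_1(e^{-s})\ge c/\log s$, and every exponent after the first collapses.

**Example 3 (a non-reversible kernel).** On the circle with uniform $\nu$, let $q(x,y)=e^{\cos(y-x-\vartheta)}$. The minors are non-zero analytic functions, so $a_k=\infty$ for all $k$. Each odd $k$ is a gap, with $K\equiv k$ and $w_\star\equiv1$. For these $k$, $\Gamma_k^N=\Gamma_k-\binom k2/N+O(N^{-3/2})$.

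**Example 4 (the Gaussian autoregression).** The rare-event example of Whiteley and Kantas has a density proportional to $e^{-(y-x/2)^2/2}$ on a compact interval and a potential bounded above and below. An affine change of variables puts it in the form (4), with $\mathsf c_m=\varrho^m/m!$. Thus $N$ particles resolve on the order of $N^{2/3}$ eigen-values, in the sense of Theorem 3. The geometric mean of the first $k$ of these is $\exp(-(\frac12+o(1))k\log k)$, far below the Monte Carlo scale $N^{-1/2}$.

## 5 Discussion

The particle system designed for the principal eigen-value also carries the rest of the spectrum, until the particles fall on a set where the kernel nearly loses rank. Three questions remain open.

- For kernels that are not totally positive, Theorem 2 does not decide the case $a_{k-1}>0$, $a_k\le1$. This includes kernels of rank exactly $k$ with $a_{k-1}>0$.
- For $k=o(N^{2/3})$, Theorem 3 bounds the mean error but does not show that it tends to zero.
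- All our results use (H), and extending them to kernels satisfying only a drift condition would require new estimates.

## A Appendix

### A.1 Proofs of Lemma 1 and of Theorem 2, part 1

For measurable $E\subset\mathsf X^2$, two applications of Jensen's inequality give
$$\nu^{2m}\big((x_i,y_j)\in E\text{ for all }i,j\le m\big)\ge\nu^2(E)^{m^2}.\tag{5}$$
Take $E=\{|q-g|\le t\}$ with $\operatorname{rank}g\le k-1$. When $m=k$, the event in (5) implies $|D_k|\le Ct$. This proves the first inequality of Lemma 1.

If $|D_k|\le t^k$, there is a first $j\le k$ with $|D_j|\le t|D_{j-1}|$, where $D_0=1$, and then $D_{j-1}\neq0$. By the Schur complement formula, $D_j/D_{j-1}=q(x_j,y_j)-g(x_j,y_j)$, where $g$ has rank at most $j-1$ and is determined by the earlier points. A union bound over $j$ proves the second inequality.

Now take $m=N$ and the stationary chain, for which the law of $(\zeta_0,\zeta_1)$ dominates $\kappa^{-2N}\nu^{2N}$. The event in (5) implies $s_k(A_1)\le\kappa t$, so
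$$\mathbb P\big(s_k(A_1)\le\kappa e^{-s}\big)\ge\kappa^{-2N}\omega_{k-1}(e^{-s})^{N^2}.$$
If $a_{k-1}=0$, the right side is not $O(1/s)$. Hence $\mathbb E\log s_k(A_1)=-\infty$. Since $\|A_1\|\le\kappa\epsilon^+$, (3) gives $k\gamma_k^N\le\Gamma_k^N=-\infty$. ∎

### A.2 Auxiliary results on exterior powers

For $f:\mathsf X\to\mathbb R^k$ write $[f](y)=\det(f(y_1),\dots,f(y_k))$. For any finite measure $\alpha$ we have Andréief's identity
$$\det\alpha(fg^T)=\alpha^k([f][g])/k!.$$

Let $\mathcal H$ be the antisymmetric part of $L^2(\nu^k)$, with $\langle F,R\rangle=\nu^k(FR)/k!$. For bounded antisymmetric $F$ define
$$TF(y)=\int\nu^k(dx)F(x)\prod_iq(x_i,y_i),\qquad T_nF(y)=\int\alpha_n^k(dx)F(x)\prod_iq(x_i,y_i),$$
and put $\xi_n(F)=T_nF-\theta TF$.

The operator $T$ is the $k$th exterior power of the adjoint of $Q$. It is compact, its non-zero eigen-values are the non-zero products $\lambda_{j_1}\cdots\lambda_{j_k}$ with $j_1<\dots<j_k$, and its spectral radius is $e^{\Gamma_k}$.

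In Algorithm 1, set $f_0=\psi$, $f_n(y)=\sum_iV_n^iq(\zeta_n^i,y)$ and $F_n=[f_n]$, where $V_n^i$ is the $i$th column of $V_n$. Then $V_n^i=N^{-1}(w_nf_{n-1})(\zeta_n^i)$ and $F_n=T_nF_{n-1}$. The minor of $V_n$ with column set $J$ is
$$\det V_n^J=N^{-k}(w_n^{\otimes k}F_{n-1})(\zeta_n^J).\tag{6}$$
If $F_0=D_k(\zeta_0^I,\cdot)$, this is the $(I,J)$ minor of $A_{0,n}$. With $\bar v_n=N^{k/2}v_n$, the Cauchy–Binet formula gives
$$c\|F_n\|_\infty\le\bar v_n\le C\|F_{n-1}\|_\infty.\tag{7}$$

**Lemma 2.** *Let $F$ be bounded, antisymmetric and $\mathcal F_{n-1}$-measurable. The following hold conditionally on $\mathcal F_{n-1}$.*

(a) $\mathbb E\xi_n(F)=0$ *and* $\mathbb E\|\xi_n(F)\|_2^2\le C\|F\|_2^2/N$.

(b) $\|T_nF\|_\infty\le C\alpha_n^k(|F|)\le C\|F\|_\infty$ *and* $\mathbb E[\alpha_n^k(|F|)^2]\le C\|F\|_2^2$.

(c) *Fix $s>0$ and an $\mathcal F_{n-1}$-measurable function $R$ with $|R|\le1$. Each of $\|\xi_n(F)\|_2$ and $|\alpha_n^k(FR)-\theta\nu^k(FR)|$ exceeds $s\|F\|_\infty$ with probability at most $Ce^{-cN}$, where $c,C$ depend on $s$.*

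*Proof.* The function $F$ vanishes when two arguments coincide. So $\alpha_n^k(FR)$ is $\theta$ times a U-statistic with kernel $w_n^{\otimes k}FR$, whose mean is $\nu^k(FR)$. The same holds for $T_nF$, with an $L^2$-valued kernel.

A U-statistic is an average of means of $\lfloor N/k\rfloor$ independent terms (Hoeffding, 1963), which gives (a). Part (b) follows from the bounds on $q$ and $w_n$ and from Jensen's inequality. Moving one particle changes either statistic by at most $C\|F\|_\infty/N$, so the bounded differences inequality gives (c). ∎

*Proof of Proposition 1.* The determinant on the left equals $\alpha_n^k(F_{n-1}[\varphi])/k!$. By Lemma 2 and its proof, the mean is $\theta^n\langle T^{n-1}[\psi],[\varphi]\rangle$. ∎

### A.3 An almost invariant cone

Suppose $\lambda_k\ne0$. Multiplying $q$ by a constant does not change the particles, so in Sections A.3–A.6 we assume $\Gamma_k=0$ whenever $\lambda_k\neq0$.

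Let $\Pi$ be the spectral projection of $T$ for the eigen-values of modulus one. Choose $\beta\in(0,1)$ larger than the spectral radius of $T$ on $\ker\Pi$. For small $\varepsilon>0$ there is an equivalent Hilbert norm $|\cdot|$ on $\mathcal H$, making $\Pi$ orthogonal, such that
$$|TF|\le\beta|F|\ \text{ on }\ker\Pi,\qquad e^{-\varepsilon}|F|\le|TF|\le e^{\varepsilon}|F|\ \text{ on }\operatorname{ran}\Pi.$$
Indeed, use $\sum_j\beta^{-2j}\|T^jF\|_2^2$ on the kernel and a rescaled real Jordan basis on the range.

We may take $\varepsilon=0$ if $k$ is a gap, or if the eigen-values of $Q$ of modulus $|\lambda_k|$ are semisimple. In both cases $T$ is diagonalizable on $\operatorname{ran}\Pi$, because the eigen-values of larger modulus enter only through their product. Constants may now depend on $\varepsilon$. Fix $\beta'\in(\beta e^\varepsilon,1)$.

Write $\sigma(F)=|\Pi F|$ and $\tau(F)=|F-\Pi F|$, and define
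$$\mathcal C=\{F:\ \sigma(F)>0,\ \tau(F)\le L\sigma(F),\ \|F\|_\infty\le B\sigma(F)\}.$$
Such cones are standard in the analysis of noisy power iterations; see, for example, Hardt and Price (2014).

Let $F_0$ be bounded, antisymmetric and $\mathcal F_0$-measurable, and put $F_n=T_nF_{n-1}$, $\sigma_n=\sigma(F_n)$ and $\tau_n=\tau(F_n)$. Define the event of a *regular step*, and the corresponding increment, by
$$\mathcal R_n=\{F_{n-1},F_n\in\mathcal C,\ |\xi_n(F_{n-1})|\le\delta\sigma_{n-1}\},\qquad d_n=\mathbb I_{\mathcal R_n}\log(\sigma_n/\sigma_{n-1}).$$

**Lemma 3.** *Fix $L>0$, then $\delta$ small enough and $B$ large enough. For $N\ge C$:*

(a) $\mathbb P(\mathcal R_n^c\mid\mathcal F_{n-1})\le Ce^{-cN}$ *on* $\{F_{n-1}\in\mathcal C\}$.

(b) $|d_n|\le C$ *and* $|\mathbb E[d_n\mid\mathcal F_{n-1}]|\le\varepsilon+C/N$.

(c) *If $k$ is a gap, then $\mathbb Ed_n^2\le C/N$ and*
$$\frac1n\sum_{p=1}^n\mathbb E\Big|\mathbb E[d_p\mid\mathcal F_{p-1}]+\frac{b_k}N\Big|\le\frac CN\Big(\frac1{\sqrt N}+\frac1n+\frac1n\sum_{p=1}^n\mathbb P(\mathcal R_p^c)\Big).$$

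*Proof.* (a) Let $F_{n-1}\in\mathcal C$, normalized so that $\sigma_{n-1}=1$, and write $\xi=\xi_n(F_{n-1})$. If $|\xi|\le\delta$, then
$$\sigma_n\ge\theta e^{-\varepsilon}-\delta\ge\beta/\beta',\qquad \tau_n/\sigma_n\le\beta'\tau_{n-1}+C|\xi|\le L.\tag{8}$$
Apply Lemma 2(b) and (c), the latter with $R=\operatorname{sign}F_{n-1}$ and $s=1/B$. Outside an event of probability $Ce^{-cN}$ we have both $|\xi|\le\delta$ and $\|F_n\|_\infty\le C'(L+1)$, with $C'$ independent of $B$. This proves (a) for large $B$.

(b) We have $\Pi F_n=e+\Pi\xi$, where $e=\theta T\Pi F_{n-1}$ and $|\log|e||\le\varepsilon+C/N$. On $\mathcal R_n$, the quantity $\log|e+\Pi\xi|$ equals $\log|e|$ plus a linear function of $\xi$ plus $O(|\xi|^2)$. Now use Lemma 2(a), part (a) and the bound $|\xi|\le C$.

(c) Here $\Pi F=\langle F,[r]\rangle[\ell]$ and $|\det\Lambda|=1$. For $F=F_{n-1}\in\mathcal C$, normalize instead so that $\langle F,[r]\rangle=1$. Then $\sigma_n/\sigma_{n-1}=\theta|U|$, where $U$ is the U-statistic with the bounded symmetric kernel $w_n^{\otimes k}F[r]/k!$. Its mean is one. Its first projection is $w_nK_F/k$, where
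$$K_F(x)=\frac1{(k-1)!}\int(F[r])(x,x_2,\dots,x_k)\,\nu^{k-1}(dx_2\cdots dx_k).$$

The variance formula of Hoeffding (1948) gives
$$\operatorname{Var}U=\frac{\nu(w_nK_F^2)-k^2}N+O(N^{-2}),$$
and bounded differences give $\mathbb E|U-1|^3\le CN^{-3/2}$. On $\mathcal R_n$ we have $|U-1|\le1/2$. Expanding the logarithm, we obtain $\mathbb E[d_n^2\mid\mathcal F_{n-1}]\le C/N$ and
$$\mathbb E[d_n\mid\mathcal F_{n-1}]=-\frac1N\binom k2-\frac{\nu(w_nK_F^2)-k^2}{2N}+O(N^{-3/2}).$$

A cofactor expansion shows that $K_{[\ell]}=K$. Put $u_n=\mathbb I\{F_n\in\mathcal C\}\tau_n/\sigma_n$. Since $K_F$ is bounded and $\|K_F-K\|_2\le Cu_{n-1}$, replacing $\nu(w_nK_F^2)$ by $\nu(w_\star K^2)$ costs at most $C(u_{n-1}+\nu(|w_n-w_\star|))$. Note that $\nu(w_\star K^2)-k^2=\operatorname{Var}_{\eta_\star}(w_\star K)$.

It remains to sum these two errors. By (8) and Lemma 2(a),
$$\mathbb Eu_n\le\beta'\mathbb Eu_{n-1}+CN^{-1/2}+L\,\mathbb P(\mathcal R_n^c).$$
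Under (H) it is known that, for some $\rho<1$ and uniformly in the initial distribution,
$$\mathbb E|\eta_n^N(g)-\eta_\star(g)|\le C\|g\|_\infty(N^{-1/2}+\rho^n)$$
(Del Moral and Doucet, 2004; Whiteley and Kantas, 2017, Section 4.3). Apply this conditionally on $\zeta_0$, with $g=G$ and $g=q(\cdot,y)$. It yields $\mathbb E\nu(|w_n-w_\star|)\le C(N^{-1/2}+\rho^n)$.

Finally, $d_n=0$ on $\{F_{n-1}\notin\mathcal C\}\subset\mathcal R_n^c$. Summing over time proves (c). ∎

When (7) applies, it also gives
$$|\log\bar v_n-\log\sigma_n|\le C\quad\text{on }\mathcal R_n.\tag{9}$$

### A.4 Proof of Theorem 1

For (1), choose $L,B$ so that $[\psi]\in\mathcal C$. After reducing $c$, Lemma 3(a) shows that steps $1,\dots,n+1$ are all regular outside an event of probability $e^{-cN}/2$. When they are, (9) gives $n\widehat\Gamma_{k,n}=\sum_{p\le n}d_p+O(1)$. The martingale $\sum_{p\le n}(d_p-\mathbb E[d_p\mid\mathcal F_{p-1}])$ has second moment at most $Cn/N$. Lemma 3(c) now proves (1).

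For (2), start instead from $F_0=[\ell]$. Take $L$ so small that $|\langle F,[\varphi]\rangle|\ge c\sigma(F)$ on $\mathcal C$. By Lemmas 2(c) and 3(a), outside an event of probability $e^{-cN}/2$, steps $1,\dots,n-1$ are regular and
$$|\alpha_n^k(F_{n-1}[\varphi])|\ge c\,\sigma_{n-1}.\tag{10}$$
Let $\Omega$ be the intersection of the two good events.

Fix $x$ and put $g_x=q(x,\cdot)-\Lambda r(x)\cdot\ell$, so that $\nu(g_xr)=0$. With $M_n=\alpha_1(\ell\,Q_{1,n}^N(\varphi)^T)$,
$$Q_{0,n}^N(\varphi)(x)=M_n^T\Lambda r(x)+\alpha_1\big(g_xQ_{1,n}^N(\varphi)\big).$$
By (10), $M_n$ is invertible on $\Omega$. Set $S=(M_n^T\Lambda)^{-1}$ there.

Let $W_0$ be obtained from $[\ell]$ by replacing $\ell_j$ with $g_x$, and put $W_p=T_pW_{p-1}$. Then $\Pi W_0=0$. By Cramer's rule, the $j$th coordinate of $\Lambda(SQ_{0,n}^N(\varphi)(x)-r(x))$ is
$$\alpha_n^k(W_{n-1}[\varphi])\big/\alpha_n^k(F_{n-1}[\varphi]).\tag{11}$$

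While the steps are regular, write $W_p=t_pF_p+\sigma_p\widetilde W_p$ with $t_p\in\mathbb R$ and $\Pi\widetilde W_p=0$. Then $t_0=0$ and
$$\sigma_p\widetilde W_p+(t_p-t_{p-1})F_p=\sigma_{p-1}\big(\theta T\widetilde W_{p-1}+\xi_p(\widetilde W_{p-1})\big).$$
Applying $\Pi$ and using (8), we find
$$|t_p-t_{p-1}|\le C|\xi_p(\widetilde W_{p-1})|,\qquad|\widetilde W_p|\le\beta'|\widetilde W_{p-1}|+C|\xi_p(\widetilde W_{p-1})|.$$
Restrict to the event that steps $1,\dots,p$ are regular. By Lemma 2(a) and induction, the root mean square of $|\widetilde W_p|$ is at most $C(\beta'+CN^{-1/2})^p$. Summing the increments, that of $t_p$ is at most $CN^{-1/2}$.

By (10), the modulus of (11) is at most $|t_{n-1}|+C\alpha_n^k(|\widetilde W_{n-1}|)$. Lemma 2(b) finishes the proof, uniformly in $x$. ∎

### A.5 Proof of Theorem 2, part 2, under (i)

We begin with two reductions which apply under either hypothesis.

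If $\lambda_k=0$, then $T$ has spectral radius zero. For every $\varepsilon>0$ there is an equivalent Hilbert norm with $|TF|\le\varepsilon|F|$. Lemma 2, (6) and (3) then give $k\gamma_k^N\le\Gamma_k^N\le\frac12\log(\varepsilon^2+C_\varepsilon/N)$. Hence $\gamma_k^N\to-\infty$.

If $\lambda_k\ne0$, it suffices to prove that $|\Gamma_k^N|\le\varepsilon+C/N$, together with the expansion at a gap. Indeed, the hypotheses pass from $k$ to $k-1$, and the claims about $\gamma_k^N$ follow by subtraction.

Now assume (i) and fix $1<p<a<a_k$. Use the stationary chain. Take $V_1$ to be an independent standard Gaussian matrix, included in $\mathcal F_0$. Define $V_n$, $f_n$, $F_n$ as before for $n\ge1$; Lemma 3 applies from step 2 onwards.

If the columns of $O$ are the first $k$ left singular vectors of $A_{1,n}$, then
$$|\det(V_1O)|\,\|\wedge^kA_{1,n}\|\le v_n\le v_1\|\wedge^kA_{1,n}\|.$$
Since $V_1O$ is standard Gaussian, it follows that $\Gamma_k^N=\lim_nn^{-1}\mathbb E\log v_n$.

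*Step 1: a small-ball bound, valid whatever the past.* Let $Y\sim\nu^k$ be independent of everything else. We claim that
$$\mathbb P\big(|F_n(Y)|<t^kN^{-k/2}v_n\mid\mathcal F_{n-1}\big)\le k\kappa N\omega_k(t).\tag{12}$$
We use distances to spans, as in Rudelson and Vershynin (2008).

On $\{v_n>0\}$, choose measurably $e_l\in\mathbb R^k$, depending only on $\mathcal F_n$ and $Y_1,\dots,Y_{l-1}$, with $|V_n^Te_l|=1$ and $e_l\cdot f_n(Y_j)=0$ for $j<l$. Gram–Schmidt applied to the vectors $(V_nV_n^T)^{-1/2}f_n(Y_l)$ gives
$$|F_n(Y)|\ge v_n\prod_l|e_l\cdot f_n(Y_l)|.$$
On the event in (12) there are therefore $l$ and $i$ with $|e_l\cdot f_n(Y_l)|<tN^{-1/2}$ and $|e_l\cdot V_n^i|\ge N^{-1/2}$. This implies
$$\Big|q(\zeta_n^i,Y_l)+\frac{e_l}{e_l\cdot V_n^i}\cdot\sum_{j\ne i}V_n^jq(\zeta_n^j,Y_l)\Big|\le t.$$

Condition on everything except $(\zeta_n^i,Y_l)$, whose law is at most $\kappa\nu^2$. The sum depends only on $Y_l$, and its coefficient vector only on $\zeta_n^i$. The second term is therefore a kernel of rank at most $k$. A union bound over $l$ and $i$ proves (12).

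Put $X_n=\log(v_{n+1}/v_n)\le C$. By (6), $v_{n+1}\ge(\kappa N)^{-k}|F_n(\zeta_{n+1}^1,\dots,\zeta_{n+1}^k)|$, and the conditional law of this tuple is at most $\kappa^k\nu^k$. So (12) shows that all $v_n$ are positive almost surely, and that
$$\mathbb P(X_n<-ks-C\log N)\le CN(1+s)^{-a}.$$
Consequently $\mathbb E|X_n|^p\le CN$.

*Step 2: returning to the cone.* Take $L=1$. We show that, for some deterministic $m\le CN^{1/a}$,
$$\mathbb P(F_{n+m}\in\mathcal C\mid\mathcal F_{n-1})\ge\exp(-CN^{1/a}).$$

Choose $R_0\ne0$ in the range of $\Pi^*$. The function $R=T^*R_0$ is bounded, antisymmetric and non-zero, and
$$\sigma_{n+1}\ge c|\langle F_{n+1},R_0\rangle|=c\,|\alpha_{n+1}^k(F_nR)|/k!.$$
For a U-statistic with symmetric kernel $H$, every cross term $\mathbb E[H(\zeta^I)H(\zeta^J)]$ is the mean square of a conditional expectation, and so is non-negative. Keeping only the terms $I=J$ gives
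$$\mathbb E[\sigma_{n+1}^2\mid\mathcal F_n]\ge cN^{-k}\nu^k(F_n^2R^2).$$

There is $s_0>0$ with $\nu^k(|R|\ge s_0)\ge s_0$. Take $t=\exp(-CN^{1/a})$, so that the right side of (12) is at most $s_0/4$. By Markov's inequality, with conditional probability at least $1/2$, the set $\{|F_n|<t^kN^{-k/2}v_n\}$ has $\nu^k$-measure at most $s_0/2$.

Work on this event and normalize so that $\bar v_n=1$. Put $\mathsf s_j=\mathbb E[\sigma_{n+j}^2\mid\mathcal F_n]$ and $\mathsf t_j=\mathbb E[\tau_{n+j}^2\mid\mathcal F_n]$. Then $\mathsf s_1\ge\exp(-CN^{1/a})$ and $\mathsf t_1\le C$. Lemma 2(a) gives
$$\mathsf s_{j+1}\ge(\beta/\beta')^2\mathsf s_j,\qquad\mathsf t_{j+1}\le\beta^2\mathsf t_j+C(\mathsf s_j+\mathsf t_j)/N.$$
Thus $\mathsf t_j/\mathsf s_j$ contracts geometrically, up to an additive term $C/N$. For a suitable $m\le CN^{1/a}$ it is at most $1/2$ at both $j=m-1$ and $j=m$.

Lemma 2(b) then gives $\mathbb E[\|F_{n+m}\|_\infty^2\mid\mathcal F_n]\le C'\mathsf s_m$, with $C'$ independent of $B$. For large $B$,
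$$\mathbb E[\sigma_{n+m}^2;F_{n+m}\notin\mathcal C\mid\mathcal F_n]\le\mathsf t_m+C'\mathsf s_m/B^2\le\tfrac34\mathsf s_m.$$
Since $\sigma_{n+m}\le C^m$ and $\mathsf s_m\ge\exp(-CN^{1/a})$, the claim follows.

*Step 3: conclusion.* Step 2 and Lemma 3(a) give
$$\mathbb P(F_{n+m}\notin\mathcal C)\le\big(1-e^{-CN^{1/a}}\big)\mathbb P(F_{n-1}\notin\mathcal C)+Cme^{-cN}.$$
Because $a>1$, it follows that $\limsup_n\mathbb P(\mathcal R_n^c)\le e^{-cN}$ for large $N$.

Let $\Psi_n=\log\sigma_n$ on $\mathcal R_n$, and $\Psi_n=\log\bar v_n$ otherwise. By (9), $|\Psi_n-\log\bar v_n|\le C$. The difference $\Psi_n-\Psi_{n-1}-d_n$ vanishes on $\mathcal R_{n-1}\cap\mathcal R_n$ and is always bounded by $C+|X_{n-1}|$. Hölder's inequality and Step 1 give
$$\limsup_n\Big|\Gamma_k^N-\frac1n\sum_{j=2}^n\mathbb Ed_j\Big|\le Ce^{-cN}.$$
Parts (b) and (c) of Lemma 3 complete the proof. ∎

### A.6 Proof of Theorem 2, part 2, under (ii)

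Again let $\lambda_k\ne0$ and use the stationary chain. Call $F$ *positive* if it is non-negative on increasing tuples. Since
$$TF(y)=\frac1{k!}\int F(x)D_k(x,y)\,\nu^k(dx),$$
and similarly for $T_n$, the operators $T$, $T^*$ and $T_n$ preserve positivity.

By the Krein–Rutman theorem, a compact operator that preserves a closed total cone and has positive spectral radius has an eigen-vector in the cone for that radius. Hence $T^*R=R$ for some non-zero positive $R$. It follows that $\sigma(F)\ge c\,\nu^k(|F||R|)$ for every positive $F$.

Fix $n=2N^2$.

*Upper bound.* Let $F_0$ be the antisymmetric function equal to one on increasing tuples. It lies in $\mathcal C$ for large $L,B$. The functions $CF_0\pm D_k(x,\cdot)$ are positive for every $x$, so (6) gives $\|\wedge^kA_{0,n}\|\le C\|F_{n-1}\|_\infty$. All $n$ steps are regular outside an event of probability $e^{-cN}$, and $\log\|\wedge^kA_{0,n}\|\le Cn$ always. By (3),
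$$\Gamma_k^N\le\frac1n\sum_{p\le n}\mathbb Ed_p+CN^{-2}.$$

*Lower bound.* Let $\mathsf L=\log^+(1/|D_k|)$. By Lemma 1 there is $a>0$ for which
$$m(x)=\int\big(\mathsf L(x,y)^a+\mathsf L(y,x)^a\big)\,\nu^k(dy)$$
is integrable. At each time $p$, form $\lfloor N/k\rfloor$ disjoint blocks of $k$ particles according to their labels. Let $Z_p$ be a block minimizing $m$, arranged in increasing order. Conditional independence of the blocks gives
$$\mathbb P(m(Z_p)>s)\le(C/s)^{\lfloor N/k\rfloor}.$$
Thus $m(Z_p)\le C_1$ outside an event of probability $e^{-cN}$. Also, any fixed moment of $m(Z_p)$ is bounded for large $N$.

Let $Y_{p,p'}$ be the log-modulus of the minor of $A_{p,p'}$ with rows $Z_p$ and columns $Z_{p'}$. When the particles are sorted, all $k\times k$ minors of the matrices $A_p$ are non-negative. So $Y$ is superadditive by Cauchy–Binet, and $\Gamma_k^N\ge\mathbb EY_{0,n}/n$.

We first bound $Y_{0,n}$ crudely. Fix an integer $J>2/a$, and let $z_1,\dots,z_J$ be the first $J$ blocks at time 1. Then
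$$Y_{0,2}\ge-C\log N-\min_{j\le J}\big(\mathsf L(Z_0,z_j)+\mathsf L(z_j,Z_2)\big).$$
Moving one particle at time 1 changes the density of $(\zeta_1,\zeta_2)$ given $\zeta_0$ by a factor at most $\kappa^2(1+\kappa/N)^{2N}\le C$. Given $\zeta_0$ and $\zeta_2$, the law of $(z_1,\dots,z_J)$ is therefore at most $C\nu^{Jk}$. The minimum above exceeds $s$ with conditional probability at most
$$C\big(m(Z_0)+m(Z_2)\big)^Js^{-aJ}.$$
By superadditivity, the negative part of $Y_{0,n}$ has $L^2$ norm at most $Cn\log N$.

Now start from the positive function $F_0=D_k(Z_0,\cdot)$. If $m(x)\le C_1$, then $|D_k(x,\cdot)|$ and $|D_k(\cdot,x)|$ are at least $e^{-s}$ outside sets of measure $C_1s^{-a}$. This has two consequences.

First, on $\{m(Z_0)\le C_1\}$ we have $\sigma(F_0)\ge c$, so $F_0\in\mathcal C$ for suitable fixed $L,B$.

Second, any $F\in\mathcal C$ satisfies $|F|\ge c\sigma(F)$ on a set of measure at least $c$. If $F$ is also positive, then $|TF(y)|\ge c\sigma(F)$ whenever $m(y)\le C_1$.

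Apply Lemma 2(c) to $\xi_{n-1}(F_{n-2})(y)$ for each $y$. Each block at time $n$ has conditional law at most $\kappa^k\nu^k$, so we may integrate over $y$ and take a union bound over the blocks. Outside an event of probability $e^{-cN}$, all $n$ steps are then regular and $|F_{n-1}(Z_n)|\ge c\sigma_{n-2}$.

When this holds, (6) gives $Y_{0,n}\ge\sum_{p\le n}d_p-C\log N$. On the exceptional event we use the crude bound and Cauchy–Schwarz. Hence
$$\Gamma_k^N\ge\frac1n\sum_{p\le n}\mathbb Ed_p-CN^{-2}\log N.$$
Lemma 3 applies to each of the two starting functions and finishes the proof. ∎

### A.7 Proof of Theorem 3

Constants here do not depend on $k$. Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

*Step 1: reduction to a Vandermonde sum.* The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that
$$\det[e^{\varrho x_iy_j}]=\Big(\prod_{m<k}\frac{\varrho^m}{m!}\Big)\Delta(x)\Delta(y)\int e^{\varrho\operatorname{tr}(XUYU^*)}\,dU,\tag{13}$$
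where $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $dU$ is Haar probability measure on the unitary group. For points in $[0,1]$, the integral lies in $[1,e^{\varrho k}]$.

For increasing tuples, Cauchy–Binet expands $\det[\sum_m\mathsf c_mx_i^my_j^m]$ as a sum of non-negative terms. The first is $\mathsf C_k\Delta(x)\Delta(y)$, where $\mathsf C_k=\mathsf c_0\cdots\mathsf c_{k-1}$. By (4), the ratio of each term to the first is at most the corresponding ratio for $e^{\varrho xy}$. Therefore
$$D_k(x,y)=\mathsf C_k\Delta(x)\Delta(y)e^{O(k)}.$$

Let $h_j=\binom{2j}j^{-2}/(2j+1)=16^{-j}e^{O(1)}$ be the squared norms of the monic Legendre polynomials on $[0,1]$. Andréief's identity gives $\nu^k(\Delta^2)/k!=\prod_{j<k}h_j$. Compare the non-negative kernels of $T$ and of $\wedge^kA_n$ with rank-one kernels. This gives
$$\Gamma_k=\log\mathsf C_k-k^2\log4+O(k),\qquad\Gamma_k^N=\log\mathsf C_k+\mathbb E\log(N^{-k}\mathcal S)+O(k),$$
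where $\mathcal S=\sum_{|I|=k}\Delta(\zeta_1^I)^2$ and the chain is stationary.

Given $\zeta_0$, the points $\zeta_1^i$ are independent with a density in $[\kappa^{-1},\kappa]$. It remains to show that, for any such sample,
$$ck^4/N^2-Ck\le-\mathbb E\log\big(4^{k^2}N^{-k}\mathcal S\big)\le C(k+k^4/N^2).\tag{14}$$

*Step 2: the left inequality.* Write $x=(1-\cos\phi)/2$ with $\phi\in[0,\pi]$, and set $z=e^{-1/k}$. We have
$$4|x-x'|=|1-e^{i(\phi-\phi')}|\,|1-e^{i(\phi+\phi')}|,\qquad|1-e^{i\phi}|\le z^{-1/2}|1-ze^{i\phi}|.$$
Expanding the logarithms gives
$$\log|x-x'|\le-\log4+\frac1k-2\sum_{m\ge1}\frac{z^m}m\cos m\phi\cos m\phi'.$$

For $k$ points put $p_m=\sum_j\cos m\phi_j$, and sum this inequality over ordered pairs of distinct indices. Restoring the diagonal adds $\sum_m(z^m/m)(k+p_{2m})$. The terms containing $k$ total $k\log k+O(k)$. For $m>k$, use $|p_{2m}|\le k$. For $m\le k$, use $z^m|p_{2m}|/m\le(z^{2m}p_{2m}^2+1)/(2m)$. The result is
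$$\log\Delta^2\le-k^2\log4+k\log k+Ck-\mathcal E,\qquad\mathcal E=\sum_{m\ge1}\frac{z^m}mp_m^2.\tag{15}$$

Since $\binom Nk\le(eN/k)^k$, it suffices to show that $\mathbb E\min_I\mathcal E(I)\ge ck^4/N^2$ when $k\ge\sqrt N$. For smaller $k$ the term $Ck$ absorbs $ck^4/N^2$.

Let $M=\lceil C_2N/k\rceil$ and consider the trigonometric polynomial
$$g(\phi)=\Big(\frac{\sin(M\phi/2)}{M\sin(\phi/2)}\Big)^4=g_0+\sum_{1\le m<2M}g_m\cos m\phi.$$
It satisfies $0\le g\le\min\{1,(\pi/(M\phi))^4\}$, $g_0\asymp1/M$ and $|g_m|\le2g_0$. Put $\Sigma=\sum_{i\le N}g(\phi_i)$. Since $dx=\frac12\sin\phi\,d\phi$, for large $C_2$ we have
$$\mathbb E\Sigma\le CN/M^2\le kg_0/2.$$

For every $I$ we have $\Sigma\ge kg_0+\sum_mg_mp_m(I)$. As $M\le Ck$, Cauchy–Schwarz gives
$$(kg_0-\Sigma)_+^2\le\Big(\sum_{m<2M}mz^{-m}g_m^2\Big)\mathcal E(I)\le C\,\mathcal E(I).$$
Jensen's inequality and $kg_0\ge ck^2/N$ prove the claim.

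*Step 3: the right inequality for uniform points.* The order statistics satisfy
$$\mathbb E\log(x_{(j)}-x_{(i)})=-\sum_{l=j-i}^N\frac1l\ge\log\frac{j-i}N-\frac1{j-i}.$$
For $I\subset\{1,\dots,N\}$ with $|I|=k$, define
$$W(I)=\sum_{i<j\in I}\frac1{j-i},\qquad\mathcal Z=\sum_I\Delta(I/N)^2,\qquad P(I)=\frac{\Delta(I/N)^2}{\mathcal Z}.$$
Convexity of the log-sum-exp function, followed by Jensen's inequality under $P$, gives
$$\mathbb E\log\mathcal S\ge\log\mathcal Z-2P(W).$$

For the uniform probability on the grid $\{i/N\}$, the monic orthogonal polynomials have squared norms $h_j\prod_{i\le j}(1-i^2/N^2)$ (Szegő, 1975, Section 2.8). Also
$$-\sum_{i<k}(k-i)\log\Big(1-\frac{i^2}{N^2}\Big)\le\sum_{i<k}\frac{k-i}{N-i}\,\frac{i^2}N\le\frac{k^4}{N^2}.$$
With $\mathcal K=k+k^4/N^2$, it follows that $\mathcal Z\ge N^k4^{-k^2}e^{-C\mathcal K}$. It remains to prove that $P(W)\le C\mathcal K$.

If $k\ge N^{3/4}$, this follows from $W\le k\log(ek)$. Suppose then that $k<N^{3/4}$. By (15),
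$$P(I)\le(Ck/N)^ke^{C\mathcal K}.$$
Let $\delta_1,\dots,\delta_k$ be the successive gaps of $\{0\}\cup I$, so that $\sum_j\delta_j\le N$. The inequality between arithmetic and harmonic means gives $W\le\log(ek)\sum_j1/\delta_j$. Hence
$$\sum_Ie^{W(I)/4}\le e^k\Big(\sum_{\delta\ge1}e^{-k\delta/N}(ek)^{1/(4\delta)}\Big)^k\le e^k\Big((ek)^{1/4}\log(ek)+\frac{eN}k\Big)^k\le\Big(\frac{CN}k\Big)^k.$$
Therefore $P(W)\le4\log P(e^{W/4})\le C\mathcal K$.

*Step 4: general densities.* Write the density as a mixture of the uniform law, with weight $1/(2\kappa)$, and a density bounded by $2\kappa$. Condition on the mixture labels, and note that adding points can only increase $\mathcal S$.

If $k\le N/(4\kappa)$ and at least $N/(4\kappa)$ of the points are uniform, Step 3 gives the right inequality in (14), conditionally on the labels.

In every case, keeping a single subset $I$ shows that the conditional mean of $\log(4^{k^2}N^{-k}\mathcal S)$ is at least $-Ck^2-k\log N$. This suffices when $k>N/(4\kappa)$. It also suffices on the event that too few points are uniform, since that event has probability at most $e^{-cN}$. This proves (14). ∎
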